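# A removal lemma for alternating cycles and the inverse perfect matching problem under the Hamming distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $M$ be a perfect matching of an undirected network with $n$ nodes and arbitrary real profits. Inspecting short alternating cycles cannot prove that $M$ is maximum. We show that it proves this up to a controlled Hamming distance: if no alternating cycle with at most $k$ arcs of $M$ improves $M$, then $M$ becomes maximum after lowering $O(n^2/k+n\log n)$ profits outside $M$. When the profits on $M$ are held fixed, this order is best possible for $k\le n/\ln n$.

We give two applications, both aimed at dense networks. The optimal value of the bottleneck-type inverse problem can be estimated, up to the exclusion of $\varepsilon n^2$ arcs, from a random sample of $O(\varepsilon^{-1}\log\varepsilon^{-1})$ arcs of $M$ in expectation. The sum-type problem has a polynomial-time approximation scheme with additive error $\varepsilon n^2$, provided that the penalties lie in $[0,1]$, the profits on $M$ are fixed and the others may be lowered freely. For assignments, under the same rule on modifications, we prove a min–max formula for the number of changes per person and show that the corresponding decision problem is equivalent to mean payoff games.

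**Keywords:** Inverse problem, Hamming distance, perfect matching, removal lemma, negative cycle

**AMS Subject classification:** 05C70, 05C85, 90C27

## 1. Introduction

Let $G(V,A,\mathbf c)$ be a simple undirected network with $n$ nodes, $m$ arcs and a real profit vector $\mathbf c$, and let $M$ be a perfect matching of $G$. The inverse maximum perfect matching problem is

$$
\begin{aligned}
&\min\ d(\mathbf c,\hat{\mathbf c}),\\
&M\text{ is a maximum perfect matching of }G(V,A,\hat{\mathbf c}),\\
&c_e-l_e\le \hat c_e\le c_e+u_e\qquad\forall e\in A,
\end{aligned}\tag{1}
$$

where $l_e,u_e\ge0$. Each arc has a penalty $w_e\ge 0$. The bottleneck-type Hamming distance is the largest penalty of a modified arc, and the sum-type distance is the total penalty of the modified arcs.

Liu and Yao [15] proved that the sum-type problem is NP-hard and solved the bottleneck-type problem in $O(mn^3)$ time. Tayyebi [19] reduced this to $O(n^3\log n)$ by a binary search whose steps test the optimality of $M$. The bottleneck-type problem for general set systems is treated in [5]. In bipartite networks an optimality test is a search for a negative cycle, which now takes randomized $m^{1+o(1)}$ time [14].

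Duin and Volgenant [9] proposed to test an assignment by evaluating only a small family of alternating cycles. Tayyebi [19] showed that their test can accept an assignment that is not optimal. This raises the question of what a partial inspection of the alternating cycles does certify. It gives no bound on the lost profit, since one overlooked cycle may be arbitrarily profitable. We show that inspecting the short cycles, or those of a small random subnetwork, does bound the *Hamming distance* to optimality.

Call $M$ *$k$-locally optimal* if no alternating cycle containing at most $k$ arcs of $M$ improves it. Our results hold for profits of arbitrary magnitude.

- A $k$-locally optimal matching becomes maximum after lowering at most $\max\{4n^2/k,\,8n\ln n\}$ profits outside $M$ (Theorem 2). With the profits on $M$ fixed, the order $n^2/k$ cannot be improved (Example 1).
- A random subnetwork of expected size $O(\varepsilon^{-1}\log\varepsilon^{-1})$ determines the bottleneck-type optimum, up to the exclusion of $\varepsilon n^2$ arcs, with probability at least $0.9$ (Theorem 4).
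- Suppose that the profits on $M$ are fixed, the others may be lowered freely and the penalties lie in $[0,1]$. Then the sum-type problem can be solved within $\varepsilon n^2$ in polynomial time for fixed $\varepsilon$. Its value can be estimated to the same accuracy from a sample whose size does not depend on $n$ (Theorem 5).
- For assignments under the same rule on modifications, the number of changes per person obeys a min–max formula, and deciding it is equivalent to mean payoff games (Theorem 6). For $k\ge2$, a $k$-locally optimal assignment needs only $O((n/k)\log k)$ changes at each node (Theorem 7).

We fix the profits on $M$ because, if they could be raised freely, $n/2$ changes would always suffice. The bounds are informative only in sufficiently dense networks, and Example 2 shows that some such restriction is necessary.

The closest earlier results concern digraphs without lengths. Bender and Ron [4] tested acyclicity by sampling. Fox, Keevash and Sudakov [12] proved that a digraph without cycles of at most $k$ arcs becomes acyclic after $O(n^2/k^2)$ deletions. Real lengths thus change the answer from $n^2/k^2$ to $n^2/k$.

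Our min–max theorem is a form of the duality for mean payoff games [11, 1], applied to order statistics, and we give a direct proof. Section 3 adapts the blockwise greedy method of Goldreich, Goldwasser and Ron [13] for dense problems; see also [2, 3]. Those works treat variables with finitely many values, whereas our variables and coefficients are real.

Section 2 proves the removal lemma and treats the bottleneck-type problem. Section 3 treats the sum-type problem. Section 4 studies assignments and the sharpness of the bounds, and Section 5 concludes.

## 2. Inverse perfect matching problem

**Definition 1.** *The cost of an alternating cycle $C$ is $\mathbf c(C)=\sum_{e\in C\cap M}c_e-\sum_{e\in C\setminus M}c_e$, and its size is $|C\cap M|$. A set $F\subseteq A\setminus M$ is a repair set if $M$ is a maximum perfect matching of $G-F$. The least size of a repair set is denoted by $\delta(G)$.*

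Deleting $F$ has the same effect as lowering its profits sufficiently. Hence $\delta(G)$ is the least number of profits outside $M$ that must be changed. We use the standard optimality condition [6].

**Lemma 1.** *$M$ is maximum if and only if every alternating cycle has nonnegative cost.*

Write $v'$ for the node matched to $v$. For $e=(i,j)\in A\setminus M$, put

$$\ell_e=\tfrac12(c_{ii'}+c_{jj'})-c_{ij}.$$

The cost of an alternating cycle is the sum of $\ell_e$ over its arcs outside $M$.

Define a digraph $D$ on $V$, whose directed arcs we call *links*. Each $e=(i,j)\in A\setminus M$ contributes the links $i\to j'$ and $j\to i'$, both of length $\ell_e$. There are no loops, no parallel links and no links $v\to v'$.

A *price vector* is a map $y:V\to\mathbb R$ with $y(v')=-y(v)$. It *violates* $e=(i,j)\in A\setminus M$ if $\ell_e+y(i)+y(j)<0$.

**Lemma 2.**

*(a) A directed cycle of $D$ with $q$ nodes, no two of which are matched to each other, gives an alternating cycle of size $q$ whose cost is its length.*

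*(b) The arcs violated by a price vector form a repair set.*

*(c) If $E$ is a set of links and $D-E$ has no negative cycle, then some price vector violates only arcs that have a link in $E$.*

*Proof.* (a) Replace each link $v\to x$ by the arcs $(v,x')$ and $(x',x)$. The resulting $2q$ nodes are distinct.

(b) Prices cancel on the arcs of $M$. Thus the cost of an alternating cycle is the sum of $\ell_e+y(i)+y(j)$ over its arcs $e=(i,j)$ outside $M$. Now apply Lemma 1.

(c) Let $p(v)$ be the least length of a possibly empty walk from $v$ in $D-E$. If neither link of $e=(i,j)$ lies in $E$, then $p(i)\le\ell_e+p(j')$ and $p(j)\le\ell_e+p(i')$. Adding these shows that $y(v)=(p(v')-p(v))/2$ does not violate $e$. □

Call a subdigraph *negative* if it has at least one node and all its directed cycles have negative length.

**Theorem 1.** *Consider a digraph with real lengths and an integer $d\ge0$. Exactly one of the following holds.*

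*(i) All negative cycles can be destroyed by deleting at most $d$ links leaving each node.*

*(ii) There is a negative subdigraph with minimum out-degree at least $d+1$.*

*Proof.* If (ii) holds, then after deletions as in (i) every node of the subdigraph still has an outgoing link in it. A negative cycle therefore survives, so the two statements exclude each other.

Let $\nu$ be the number of nodes. Choose $\eta>0$ such that $\ell(C)+\eta|C|<0$ for every negative cycle $C$. Choose $\Lambda>0$ larger than all absolute lengths, and put $K=(\nu+1)\Lambda$. For a real vector $p$ on the nodes, let $T_v(p)$ be the $(d+1)$-th smallest of the numbers

$$\ell(v,x)+\eta+p(x),\qquad v\to x\text{ a link},$$

with $T_v(p)=+\infty$ if there are at most $d$ of them. The map with coordinates

$$\max\{-K,\min\{0,T_v(p)\}\}$$

is order-preserving on $[-K,0]^\nu$. By the Knaster–Tarski theorem it has a fixed point $p$.

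Suppose that $p(v)>-K$ for all $v$. Then $p(v)\le T_v(p)$, so at most $d$ links leaving $v$ satisfy $\ell(v,x)+\eta+p(x)<p(v)$. Delete them. Every remaining cycle has $\ell(C)+\eta|C|\ge0$, and so it is not negative by the choice of $\eta$. This gives (i).

Otherwise, the values of $p$ together with $0$ form at most $\nu+1$ points, including $-K$ and $0$. Two consecutive points $\alpha<\beta$ satisfy $\beta-\alpha>\Lambda$. Let $S=\{v:p(v)\le\alpha\}$, which is nonempty. For $v\in S$ we have $p(v)<0$, and hence $T_v(p)\le p(v)$. Thus at least $d+1$ links leaving $v$ satisfy

$$\ell(v,x)+\eta+p(x)\le p(v).\tag{2}$$

For such a link, $p(x)<\alpha+\Lambda<\beta$, so $x\in S$. Summing (2) around a cycle shows that these links form a negative subdigraph on $S$. This gives (ii). □

The next lemma is due to Chvátal and Szemerédi [8].

**Lemma 3.** *A digraph with $\nu$ nodes, no loops or parallel links, and minimum out-degree $r\ge1$ has a directed cycle with at most $2\nu/(r+1)$ links.*

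We can now prove the removal lemma. The value $k=\infty$ is allowed and means that $M$ is maximum.

**Theorem 2.** *If $M$ is $k$-locally optimal, then some price vector violates at most $\max\{4n^2/k,\,8n\ln n\}$ arcs. In particular, $\delta(G)$ is at most this number.*

*Proof.* Apply Theorem 1 to $D$ with $d=\lfloor\max\{4n/k,8\ln n\}\rfloor$. In case (i), Lemma 2 gives the result. Suppose, then, that $H$ is a negative subdigraph with minimum out-degree at least $d+1$.

Form a set $Z$ by choosing one end of each arc of $M$ independently and uniformly. For a node $v$ of $H$, fix $d+1$ of its out-neighbours in $H$, and let $X_v$ count those in $Z$. This variable has mean $(d+1)/2$ and is a sum of at most $d+1$ independent variables with values in $\{0,1\}$. Hoeffding's inequality gives

$$\Pr[X_v\le(d+1)/4]\le e^{-(d+1)/8}<1/n.$$

Hence some $Z$ has $X_v>(d+1)/4$ for every node $v$ of $H$.

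The subdigraph of $H$ induced by this $Z$ is nonempty, has at most $n/2$ nodes and has minimum out-degree greater than $(d+1)/4$. By Lemma 3, it contains a cycle with fewer than $4n/(d+1)<k$ links. This cycle is negative. By Lemma 2(a), it contradicts $k$-local optimality. □

For $I\subseteq M$, let $G_I$ be the subnetwork induced by the ends of the arcs in $I$, with $I$ as its given matching. A *sample of rate $q$* contains each arc of $M$ independently with probability $q$.

**Theorem 3.** *Suppose that $\delta(G)>\varepsilon n^2$. Let $I$ be a sample of rate $q$, and put $s=qn/2$. Then $G_I$ has an alternating cycle of negative cost with probability at least $1-(s+1)e^{-\varepsilon s}$.*

*Proof.* Apply Theorem 1 to $D$ with $d=\lfloor\varepsilon n\rfloor$. By Lemma 2, case (i) would give $\delta(G)\le\varepsilon n^2$. So there is a negative subdigraph $H$ whose out-degrees all exceed $\varepsilon n$.

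Form $Z$ by choosing a uniformly random end of each arc of $I$. Fix a node $v$ of $H$. If $a$ ends of an arc of $M$ are out-neighbours of $v$ in $H$, then $Z$ misses them with probability $1-aq/2\le e^{-aq/2}$. Thus $Z$ misses all out-neighbours of $v$ with probability at most $e^{-\varepsilon s}$. This event is independent of the event $v\in Z$, since neither $v$ nor $v'$ is an out-neighbour of $v$.

It follows that $Z$ misses $H$ with probability at most $e^{-\varepsilon s}$. Also, the probability that some node of $H$ in $Z$ has no out-neighbour in $Z$ is at most $n(q/2)e^{-\varepsilon s}=se^{-\varepsilon s}$. If neither event occurs, then $H$ has a directed cycle inside $Z$, and Lemma 2(a) applies. □

We apply this to the bottleneck-type problem with arbitrary finite bounds and arbitrary penalties. Let $w^*$ be its optimal value, with $w^*=\infty$ if it is infeasible. Let $w^*_\varepsilon$ be the least optimal value obtainable after deleting at most $\varepsilon n^2$ arcs outside $M$.

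> **Algorithm 1** to estimate the bottleneck-type optimum.
>
> **Input:** An instance of (1) and $0<\varepsilon\le1/2$.
>
> 1. Set $s=(4/\varepsilon)\ln(2/\varepsilon)$.
> 2. Draw a sample $I$ of rate $\min\{1,2s/n\}$.
> 3. Solve the bottleneck-type problem on $G_I$ and return its value $\hat w$.

Step 3 takes $O(|I|^3\log|I|)$ operations [19]. Given constant-time access to the list $M$ and to the data of any pair of nodes, the expected running time is $O(\varepsilon^{-3}\log^4(2/\varepsilon))$.

**Theorem 4.** *Algorithm 1 always returns $\hat w\le w^*$. With probability at least $0.9$, it returns $\hat w\ge w^*_\varepsilon$.*

*Proof.* A feasible solution for $G$ restricts to one for $G_I$, so $\hat w\le w^*$. The second claim is clear if the rate is $1$ or $w^*_\varepsilon=0$. Assume that neither holds.

Following [19], define $\mathbf c^\theta$ by modifying every arc with $w_e\le\theta$: its profit becomes $c_e+u_e$ if $e\in M$, and $c_e-l_e$ otherwise. Among the vectors within the bounds and at distance at most $\theta$, this one maximizes the cost of every alternating cycle. Hence the optimal value of a subnetwork is at most $\theta$ exactly when its given matching is maximum under $\mathbf c^\theta$.

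All finite optimal values lie in $W=\{0\}\cup\{w_e:e\in A\}$. Let $\theta$ be the largest element of $W$ below $w^*_\varepsilon$. Under $\mathbf c^\theta$ we have $\delta(G)>\varepsilon n^2$. By Theorem 3, $\hat w>\theta$ except with probability at most

$$(s+1)e^{-\varepsilon s}\le(5/\varepsilon^2)(\varepsilon/2)^4<0.1.$$

Finally, $\hat w>\theta$ implies $\hat w\ge w^*_\varepsilon$. □

## 3. Inverse problem under the sum-type Hamming distance

In this section the profits on $M$ are fixed, the other profits may be lowered without bound, and $0\le w_e\le1$. The optimal value $\delta_w(G)$ is then the least total penalty of a repair set. This case is still NP-hard: giving all links length $-1$ in the bipartite construction of Section 4 yields the minimum feedback arc set problem.

For $I\subseteq M$, let $\Phi_I(y)$ be the total penalty of the arcs of $G_I$ violated by $y$. Put $\varphi(I)=\min_y\Phi_I(y)$. Price vectors do not characterize optimality in nonbipartite networks, but the removal lemma shows that little is lost by using them.

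**Lemma 4.** *For nonempty $I$, we have $\delta_w(G_I)\le\varphi(I)\le\delta_w(G_I)+16|I|\ln(2|I|)$.*

*Proof.* The first inequality is Lemma 2(b). For the second, delete an optimal repair set and apply Theorem 2 with $k=\infty$. □

Distinguish one end of every arc $i\in M$, and write $y_i$ for its price. For distinct $i,j\in M$, let $h(i,z;j,t)$ be the total penalty of the violated arcs between $i$ and $j$ when $y_i=z$ and $y_j=t$. At most four arcs join $i$ and $j$. Put $h(i,z;i,t)=0$.

We next construct a small family of price vectors. Fix $I\subseteq M$ with $\nu=|I|\ge2$, and positive integers $b\le\nu$ and $r$. Partition $I$ into blocks $B_1,\dots,B_b$ of size at most $\lceil\nu/b\rceil$. A *seed* $\sigma$ is an array of pairs

$$(j_{a\mu},t_{a\mu})\in I\times\mathbb R,\qquad 1\le a\le b,\quad 1\le\mu\le r.$$

For $i\in B_a$, put

$$\hat g_i(z)=\sum_{\mu=1}^r h(i,z;j_{a\mu},t_{a\mu}).$$

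Each arc counted here is violated on an open half-line of values $z$. Hence $\hat g_i$ attains its minimum at one of at most $4r+1$ *candidates*, namely $0$ and the endpoints of these half-lines. List the candidates in an order that does not depend on the numbers $t_{a\mu}$, and let $y^\sigma_i$ be the first minimizing candidate.

**Lemma 5.**

*(a) The vectors $y^\sigma$ give at most $(\nu r)^{O(br)}$ different sets of violated arcs in $G_I$. For rational data, these sets can be listed in $(\nu r)^{O(br)}$ times a polynomial in the input length.*

*(b) For every $J\subseteq I$ there is a seed $\sigma$ such that*

$$\Phi_J(y^\sigma)\le\varphi(J)+O(\nu^2/b+\nu^2/\sqrt r).$$

*Proof.* (a) There are $\nu^{br}$ choices of the arcs $j_{a\mu}$. Fix one. Every candidate is then an affine function of $\mathbf t=(t_{a\mu})\in\mathbb R^{br}$.

The value of each $\hat g_i$ at each candidate is determined by the signs of at most $4r$ affine functions of $\mathbf t$. Whether a given pair of candidates violates a given arc is determined by one further sign. So the violated set is determined by the signs of $Q=O(\nu^2r^2)$ affine functions.

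These functions have at most $(2Q+1)^{br}$ sign patterns, by the standard bound on the number of faces of a hyperplane arrangement. The patterns can be listed by adding one function at a time and testing each extension by linear programming.

(b) Assume $J\ne\emptyset$, and start with a vector $y$ attaining $\varphi(J)$. For $a=1,\dots,b$, we choose the $a$-th row of the seed and then replace the prices on $B_a$ by those of $y^\sigma$. This is possible because those prices depend only on that row.

Let $y$ be the current vector before step $a$. Draw $j_{a1},\dots,j_{ar}$ independently and uniformly from $J$, and put $t_{a\mu}=y_{j_{a\mu}}$. For $i\in B_a\cap J$, define

$$g_i(z)=\sum_{j\in J}h(i,z;j,y_j),\qquad \Delta_i=\sup_z\Big|g_i(z)-\frac{|J|}{r}\hat g_i(z)\Big|.$$

We claim that $\mathbb E\Delta_i=O(\nu/\sqrt r)$. The Dvoretzky–Kiefer–Wolfowitz inequality [10] implies that an empirical distribution function based on $r$ independent draws has expected uniform error $O(r^{-1/2})$.

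Split $h$ into four terms according to the ends of $i$ and $j$. Each term has the form $\omega_j\mathbf 1[z<\tau_j]$ or $\omega_j\mathbf 1[z>\tau_j]$, with $\omega_j\in[0,1]$ and with a direction that does not depend on $j$. Write $\omega_j=\int_0^1\mathbf 1[\omega_j>\lambda]\,d\lambda$. For fixed $\lambda$, move the thresholds with $\omega_j\le\lambda$ to the appropriate infinity and apply the inequality. Integrating over $\lambda$ proves the claim.

Choose the row so that $\sum_{i\in B_a\cap J}\Delta_i=O(|B_a|\nu/\sqrt r)$. Since $y_i^\sigma$ minimizes $\hat g_i$,

$$g_i(y_i^\sigma)-g_i(y_i)\le2\Delta_i.$$

The sum of these differences equals the change in $\Phi_J$, apart from terms involving two members of $B_a$. Those terms contribute $O(|B_a|^2)$. Summing over the blocks gives (b). □

**Lemma 6.** *There is an absolute constant $C$ with the following property. Let $\nu=|I|\ge2$, and let $J$ contain each member of $I$ independently with probability $1/2$. With probability at least $1-1/\nu$,*

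$$|4\varphi(J)-\varphi(I)|\le C\nu^2(\ln\nu/\nu)^{1/5}.$$

*Proof.* Put $\gamma=(\ln\nu/\nu)^{1/5}$, $b=\lceil\gamma^{-1}\rceil$ and $r=\lceil\gamma^{-2}\rceil$. For a fixed price vector $y$, the variable $\Phi_J(y)$ has mean $\Phi_I(y)/4$. Adding or removing one member of $J$ changes it by at most $4\nu$. The bounded differences inequality [16] gives

$$\Pr\big[\,|\Phi_J(y)-\Phi_I(y)/4|>C_1\gamma\nu^2\,\big]\le2\exp(-C_1^2\gamma^2\nu/8).$$

This event depends on $y$ only through its violated set. By Lemma 5(a), the seeds give at most $\exp(O(\gamma^{-3}\ln\nu))$ such sets, and $\gamma^{-3}\ln\nu=\gamma^2\nu$.

Let $y^*$ attain $\varphi(I)$. For a large enough constant $C_1$, with probability at least $1-1/\nu$ the deviation is at most $C_1\gamma\nu^2$ for $y^*$ and for all $y^\sigma$ simultaneously. In that case $y^*$ gives

$$\varphi(J)\le\varphi(I)/4+O(\gamma\nu^2).$$

The seed supplied by Lemma 5(b) gives

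$$\varphi(J)\ge\Phi_J(y^\sigma)-O(\gamma\nu^2)\ge\varphi(I)/4-O(\gamma\nu^2).\qquad□$$

**Theorem 5.** *Suppose that the profits on $M$ are fixed, the others may be lowered without bound and the penalties lie in $[0,1]$.*

*(a) For rational data and $0<\varepsilon\le1/2$, a repair set of penalty at most $\delta_w(G)+\varepsilon n^2$ can be found deterministically in $n^{O(\varepsilon^{-3})}$ times a polynomial in the input length.*

*(b) Let $I$ be a sample of rate $q=2^{-t}$, where $t\ge0$ is an integer and $s=qn/2\ge120$. With probability at least $0.9$,*

$$\big|q^{-2}\delta_w(G_I)-\delta_w(G)\big|=O\big(n^2(\ln s/s)^{1/5}\big).$$

*Thus a sample of expected size $O(\varepsilon^{-5}\log(2/\varepsilon))$ determines $\delta_w(G)$ within $\varepsilon n^2$.*

*Proof.* (a) Take $I=M$, $b=\lceil C_2/\varepsilon\rceil$ and $r=b^2$, with $C_2$ a large constant. List the sets of Lemma 5(a) and return one of least penalty. It is a repair set by Lemma 2(b). By Lemmas 4 and 5(b), its penalty is at most

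$$\delta_w(G)+8n\ln n+\varepsilon n^2/2.$$

This settles (a) unless $b>n/2$ or $8n\ln n>\varepsilon n^2/2$. In those cases $n=O(\varepsilon^{-1}\log(2/\varepsilon))$, and trying all sets of arcs meets the time bound.

(b) Generate $I$ by successive halvings $M=I_0\supseteq\dots\supseteq I_t=I$, and put $N_j=2^{-j}n/2$. By Chebyshev's inequality, $|I_j|$ lies outside $[N_j/2,2N_j]$ with probability at most $4/N_j$. Given an $I_j$ whose size is in that range, Lemma 6 fails for the next halving with probability at most $2/N_j$. The total failure probability is at most $\sum_j6/N_j\le12/s\le0.1$.

When there is no failure,

$$
|4^t\varphi(I_t)-\varphi(M)|
\le\sum_{j<t}4^j|4\varphi(I_{j+1})-\varphi(I_j)|
=O(n^2)\sum_{j<t}\Big(\frac{\ln N_j}{N_j}\Big)^{1/5}.
$$

The terms of the last sum grow geometrically with $j$, so the sum is $O((\ln s/s)^{1/5})$. By Lemma 4, replacing $\varphi$ by $\delta_w$ adds an error of $O(4^ts\ln s+n\ln n)=O(n^2\ln s/s)$. □

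## 4. Inverse assignment problem

Now let $G$ be bipartite, with $N=n/2$ persons and $N$ tasks. Let $D_1$ be the part of $D$ induced by the persons. Its links correspond bijectively to the arcs outside $M$, and its directed cycles correspond to the alternating cycles. The links leaving $v$ are the arcs at person $v$. The links entering $v$ are the arcs at task $v'$.

Repair sets are therefore exactly the link sets that meet every negative cycle of $D_1$. Every digraph with lengths and without loops or parallel links arises as $D_1$: give the arcs of $M$ profit $0$, and give every other arc the negative of its link's length.

We first minimize the largest number of changes made at one person. The *max-atom problem* asks whether a system of inequalities $z\le\max\{x,y\}+a$, with integer constants $a$, has a real solution. Rounding down shows that this is the same as having an integer solution. The problem is polynomial-time equivalent to deciding mean payoff games [7].

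**Theorem 6.** *Let $G$ be bipartite.*

*(a) The least $d$ for which some repair set has at most $d$ arcs at every person equals the largest minimum out-degree of a negative subdigraph of $D_1$.*

*(b) For rational profits, deciding whether such a repair set exists for a given $d$ is polynomial-time equivalent to the max-atom problem. This remains true for $d=1$.*

*Proof.* Part (a) is Theorem 1 applied to $D_1$.

For (b), recall that a digraph has no negative cycle exactly when some $p$ satisfies $p(v)\le\ell(v,x)+p(x)$ on all links. Hence the repair set exists exactly when some $p$ satisfies

$$p(v)\le\text{the }(d+1)\text{-th smallest of the numbers }\ell(v,x)+p(x)\tag{3}$$

at every node $v$ of out-degree greater than $d$.

Scale the lengths to integers, and compute the right side of (3) by a sorting network. Introduce a variable for each input and each minimum or maximum gate. Require it to be at most the input value, or at most the gate's operation applied to the preceding variables. Require $p(v)$ to be at most the relevant output variable. Each of these conditions consists of one or two max-atoms. By monotonicity, the resulting system of polynomial size is solvable exactly when (3) is.

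Conversely, take a max-atom system and put $d=1$. Create two nodes $x_1,x_2$ for each variable $x$. For each inequality $z\le\max\{x,y\}+a$, create two new nodes $g_1,g_2$. For $i,j\in\{1,2\}$, add links $z_i\to g_j$ of length $0$, and links $g_j\to x_1$ and $g_j\to y_2$ of length $a$.

A solution of the system satisfies (3) on setting $p(x_i)=x$ and $p(g_j)=\max\{x,y\}+a$. If $p$ satisfies (3), then

$$p(z_i)\le\max\{p(g_1),p(g_2)\}\le\max\{p(x_1),p(y_2)\}+a.$$

So the values $x=\max\{p(x_1),p(x_2)\}$ solve the system. □

In particular, the quasipolynomial-time algorithm for mean payoff games in the preprint [17] applies to this inverse problem.

For assignments, the changes in the removal lemma can also be spread over the nodes.

**Theorem 7.** *Let $G$ be bipartite and let $M$ be $k$-locally optimal, where $2\le k<\infty$.*

*(a) Some repair set has at most $2N/k$ arcs at every person.*

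*(b) Some repair set has at most $8N(\lceil\log_2k\rceil+1)/k$ arcs at every person and at every task.*

*Proof.* (a) Put $d=\lfloor2N/k\rfloor$. By Lemma 3, a negative subdigraph with minimum out-degree at least $d+1$ would contain a negative cycle with at most $2N/(d+2)<k$ links. So case (i) of Theorem 1 holds.

(b) Put $L=\lceil\log_2k\rceil+1$ and $k'=\lfloor k/L\rfloor$. If $k'\le2$, the asserted bound exceeds $N$ and there is nothing to prove. Otherwise put $d=\lfloor2N/k'\rfloor$. Then $d<N$ and $d\le4NL/k$.

Add all missing links to $D_1$, with lengths so large that no negative cycle is created. Let $\operatorname{dist}_j(v,x)$ be the least length of a walk from $v$ to $x$ with at most $j$ links. For $j\le L$ we have $\operatorname{dist}_j(v,v)=0$.

The complete digraph with lengths $\operatorname{dist}_L$ has no negative cycle with at most $k'$ links. Indeed, such a cycle would give a negative closed walk, and hence a negative cycle, with at most $k$ links in $D_1$. By (a), there is a vector $p$ such that, for each $v$,

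$$\operatorname{dist}_L(v,x)+p(x)<p(v)$$

holds for at most $d$ nodes $x$.

Let $f_j(v)$ be the $(d+1)$-th smallest of the $N$ numbers $\operatorname{dist}_j(v,x)+p(x)$. Then

$$p\le f_L\le\dots\le f_1,\qquad f_{j+1}(v)\le\ell(v,z)+f_j(z)\quad\text{for every link }v\to z.\tag{4}$$

The last inequality follows from $\operatorname{dist}_{j+1}(v,x)\le\ell(v,z)+\operatorname{dist}_j(z,x)$.

Call a link $v\to z$ *critical* if $\ell(v,z)+p(z)<f_1(v)$. At most $d$ critical links leave each node. Let $R_L$ be the set of all persons. For $j=L,\dots,2$, let $R_{j-1}$ consist of the nodes of $R_j$ that receive more than $2d$ critical links from $R_j$. Counting these links gives $|R_{j-1}|\le|R_j|/2$, and therefore $|R_1|\le N/k$.

Let $a(v)$ be the least $j$ with $v\in R_j$, and put $\pi(v)=f_{a(v)}(v)$. Delete every link with

$$\pi(v)>\ell(v,z)+\pi(z).$$

No negative cycle remains. By (4), a link is kept if it is not critical, and also if $a(z)<a(v)$. Thus every deleted link $v\to z$ is critical and has $v\in R_{a(z)}$.

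At most $d$ deleted links leave any node. At most $2d$ enter a node with $a(z)\ge2$, and at most $|R_1|$ enter a node with $a(z)=1$. All these numbers are at most $8NL/k$. □

### 4.1. Sharpness of the bounds

Give every link of a digraph length $-1$. Theorem 6(a) then shows that the best possible bound in Theorem 7(a) is exactly the largest minimum out-degree of a digraph with at most $N$ nodes and no cycle of at most $k$ links. This is the quantity addressed by the Caccetta–Häggkvist conjecture. The following example concerns the total number of changes.

**Example 1.** Let $2k\le N$ and $b=\lfloor N/(2k)\rfloor$. Form $2k$ ordered classes of $b$ persons each, leaving any other persons isolated in $D_1$. Give every link from a class to a later class length $-1$. Give all other links among these $2kb$ persons length $k-1$. Every cycle uses a link of the second kind, so $M$ is $k$-locally optimal.

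Let $F$ be a repair set, and choose one person from each class. Suppose that fewer than $k$ links of $F$ join the chosen persons. Discarding one end of each such link leaves at least $k+1$ persons, and visiting them in class order gives a negative cycle that avoids $F$. Thus every choice contains at least $k$ links of $F$.

A uniformly random choice contains at most $|F|/b^2$ links of $F$ in expectation. Therefore

$$|F|\ge kb^2=\Omega(n^2/k).$$

So Theorem 2 has the optimal order for $k\le n/\ln n$, and Theorem 7(a) has the optimal order for $k\le N/2$.

Every negative alternating cycle in this example has size greater than $k$. Taking $k$ to be a small constant multiple of $1/\varepsilon$ shows that the sample size $O(\varepsilon^{-1}\log\varepsilon^{-1})$ given by Theorem 3 is optimal up to the logarithm.

**Example 2.** Schnitger [18] proved that for every $\alpha<1$ there are constants $\beta,\Delta>0$ and arbitrarily large acyclic digraphs with the following property. The digraph has $\nu$ nodes and degrees at most $\Delta$, and after any $\beta\nu$ links are deleted, a path with at least $P=\lceil\nu^\alpha\rceil$ links remains.

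Give these links length $-1$. Add a node $x$, with links $x\to v$ of length $0$ and $v\to x$ of length $P-1$ for all $v$. The resulting assignment is $P$-locally optimal, and the network has $O(\nu)$ arcs.

Delete at most $\beta\nu/\Delta$ links. For each deleted link at $x$, also delete all original links at its other end. At most $\beta\nu$ original links are lost, so a path with $P$ links survives. Together with $x$, it forms a negative cycle. Hence, in sparse networks, even local optimality up to size $\Omega(n^\alpha)$ can leave a constant fraction of all profits to be changed.

## 5. Conclusions

We determined how much local optimality says about a perfect matching in the Hamming distance. With the profits on $M$ fixed and $k\le n/\ln n$, the worst-case number of necessary changes is $\Theta(n^2/k)$. The same method gave a sampling algorithm for the bottleneck-type problem, an additive approximation scheme for the sum-type problem under the assumptions of Section 3, and a min–max formula for assignments.

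These results do not speed up the exact bottleneck-type problem, and they give no multiplicative approximation for the sum-type problem in general. We leave open whether the term $n\log n$ is needed in the bound on $\delta(G)$, and whether Theorem 7(b) extends to nonbipartite networks.
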